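\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\diag}{diag}
\title{\textbf{Chirp-like model: a short proof of the asymptotic properties of its least squares estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The chirp-like model of Grover, Kundu and Mitra is a sum of sinusoids and elementary chirps in stationary linear noise. We give a short, self-contained proof that its least squares estimators are strongly consistent and asymptotically normal. It rests on one inequality, which follows in a few lines from Hilbert's basis theorem: a sum of a fixed number of chirps is bounded by a constant times its root mean square. The proof needs only second moments and covers every identifiable parameter value allowed in the original theorems. Those theorems need two corrections: identifiability must be assumed, and the variance for a sinusoid depends on the noise spectrum at its frequency. The same method shows that the sequential estimators are strongly consistent, but carry a deterministic bias which is not negligible.
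\end{abstract}

\section{Introduction}
The \textit{sinusoidal model} describes a signal as a noisy sum of terms $A\cos(\alpha t)+B\sin(\alpha t)$. The large sample theory of its least squares estimators (LSEs) goes back to Walker \cite{Walker} and Hannan \cite{Hannan}. In the \textit{chirp model} the phase $\alpha t$ becomes $\alpha t+\beta t^2$. For this model and its variants, see Nandi and Kundu \cite{NK}, Kundu and Nandi \cite{KN}, Lahiri \textit{et al.} \cite{LKM} and Mittal \textit{et al.} \cite{Mittal}.

Grover, Kundu and Mitra \cite{GKM,GKM2} studied the \textit{chirp-like model}
\begin{equation}\label{model}
y(t)=\sum_{j=1}^p\{A_j^0\cos(\alpha_j^0t)+B_j^0\sin(\alpha_j^0t)\}
+\sum_{k=1}^q\{C_k^0\cos(\beta_k^0t^2)+D_k^0\sin(\beta_k^0t^2)\}+X(t),
\end{equation}
observed at $t=1,\dots,n$. Their main result is the strong consistency and asymptotic normality of the LSEs \cite[Theorems 1, 2, 5 and 6]{GKM}. All our comments on their work refer to the 2018 preprint \cite{GKM}.

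Their proof follows the usual route for such models, through a criterion of the type given by Wu \cite{Wu}. Already for $p=q=1$, the parameters away from the truth are covered by six sets, which are divided further, and the limit of the error sum of squares is computed on each piece. Two steps of that argument require additional work. The limits are taken at fixed parameter values, although the criterion needs uniform bounds. Also, replacing the intermediate point in the Hessian by the true value needs the rates $n(\hat\alpha-\alpha^0)\to0$ and $n^2(\hat\beta-\beta^0)\to0$, which consistency does not supply.

Here we remove the case analysis, and settle both points, by a single inequality. Write $\ip fg=n^{-1}\sum_{t=1}^nf(t)g(t)$ and $\|f\|_n^2=n^{-1}\sum_{t=1}^n|f(t)|^2$. If $f$ is a sum of $K$ chirps, then
\begin{equation}\label{key}
\max_{1\le t\le n}|f(t)|\le\kappa_K\|f\|_n,
\end{equation}
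whatever the amplitudes, the frequencies and the frequency rates. The proof of the main result then has three steps.
\begin{enumerate}
\item The noise is asymptotically orthogonal to all chirps, so the fitted signal approaches the true signal in mean square.
\item By \eqref{key} it does so uniformly on $[1,n]$. Consistency follows by compactness.
\item Uniform closeness holds on every shorter window $[1,m]$ too. Lengthening the window one point at a time, the estimator never leaves the region where the model is nearly linear. This gives the two rates, and normality follows as in linear regression.
\end{enumerate}
The argument is the same for all $p$ and $q$. It uses deterministic exponential sums only at fixed parameter values, and needs no rate for them.

For sums of sinusoids, inequalities like \eqref{key} are known; see Erd\'elyi \cite{Erdelyi}. The device of averaging a recurrence over its step size is taken from Chen \textit{et al.} \cite[Section 5]{CKPS}. Obtaining uniform bounds from the finite generation of a polynomial ideal is an idea of Bautin; see Fran\c{c}oise and Yomdin \cite{FY}. Our contribution is to combine the two for quadratic phases and to use the result as in steps 2 and 3. Step 1 is standard, and the covariance is computed in the manner of Grenander and Rosenblatt \cite{GR}.

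Section \ref{one} states the results for the one component model and explains where the statements of \cite{GKM} have to be corrected. Section \ref{multi} gives the general results and Section \ref{concl} concludes. All proofs are in the appendices. The main result uses only Appendices \ref{prelim} and \ref{lse}; the remaining ones concern the sequential estimators.

\section{One Component Chirp-like Model}\label{one}
For $p=q=1$, model \eqref{model} reads
\[
y(t)=A^0\cos(\alpha^0t)+B^0\sin(\alpha^0t)+C^0\cos(\beta^0t^2)+D^0\sin(\beta^0t^2)+X(t).
\]
Our assumption on the noise is that of \cite{GKM}.

\begin{assumption}\label{a1}
$X(t)=\sum_{k\in\mathbb Z}a(k)e(t-k)$, where the $e(t)$ are i.i.d.\ with mean zero and finite variance $\sigma^2$, and the real coefficients satisfy $\|a\|_1=\sum_k|a(k)|<\infty$.
\end{assumption}

The autocovariances $\gamma(h)$ of $X$ are then absolutely summable. Put
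\[
c=\sum_ka(k)^2,\qquad c(\alpha)=\Big|\sum_ka(k)e^{ik\alpha}\Big|^2,
\]
so that $\gamma(0)=\sigma^2c$ and $\sum_h\gamma(h)\cos(\alpha h)=\sigma^2c(\alpha)$. Vectors are treated as columns. The parameter $\bt=(A,B,\alpha,C,D,\beta)$ ranges over $\Theta_1^2$, where $\Theta_1=[-M,M]^2\times[0,\pi]$.

\begin{assumption}\label{a2}
The true value $\bt^0$ lies in the interior of $\Theta_1^2$, both $(A^0,B^0)$ and $(C^0,D^0)$ are non-zero, and $\beta^0\notin\pi\mathbb Q$.
\end{assumption}

\subsection{Least Squares Estimators}
The LSE $\hat\bt$ is any measurable minimiser of the error sum of squares over $\Theta_1^2$. Let $\mathbf D_d=\diag(n^{-1/2},n^{-1/2},n^{-d-1/2})$ and $\mathbf D=\diag(\mathbf D_1,\mathbf D_2)$.

\begin{theorem}\label{t1}
If Assumptions \ref{a1} and \ref{a2} hold, then $\hat\bt\xrightarrow{a.s.}\bt^0$.
\end{theorem}

\begin{theorem}\label{t2}
If Assumptions \ref{a1} and \ref{a2} hold, then
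\[
\mathbf D^{-1}(\hat\bt-\bt^0)\xrightarrow{d}
\mathcal N_6\big(0,\ \sigma^2\diag(c(\alpha^0)\bS_1^{-1},\,c\,\bS_2^{-1})\big),
\]
where
\[
\bS_1=\begin{pmatrix}\frac12&0&\frac{B^0}4\\[2pt]0&\frac12&-\frac{A^0}4\\[2pt]
\frac{B^0}4&-\frac{A^0}4&\frac{(A^0)^2+(B^0)^2}6\end{pmatrix},\qquad
\bS_2=\begin{pmatrix}\frac12&0&\frac{D^0}6\\[2pt]0&\frac12&-\frac{C^0}6\\[2pt]
\frac{D^0}6&-\frac{C^0}6&\frac{(C^0)^2+(D^0)^2}{10}\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
Both results are the case $p=q=1$ of Theorems \ref{t4} and \ref{t5}.
\end{proof}

These statements differ from those of \cite{GKM} in two ways, and neither change can be avoided.

\textit{Identifiability.} The hypotheses in \cite{GKM} allow $C^0=D^0=0$, in which case the data do not depend on $\beta^0$. They also allow $\alpha^0=\beta^0=2\pi/3$. Since $\cos(2\pi t^2/3)=\cos(2\pi t/3)$ for integer $t$, the data then depend on $A^0$ and $C^0$ only through their sum. No estimator is consistent at two parameter values which give the same signal. The condition $\beta^0\notin\pi\mathbb Q$ makes explicit the countable exceptional set mentioned in the preliminary lemmas of \cite{GKM}. Theorems \ref{t4} and \ref{t5} cover the points of that set too, whenever they are identifiable.

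\textit{The variance.} In \cite{GKM} the factor $c$ multiplies both blocks. This agrees with Theorem \ref{t2} when $c(\alpha^0)=c$, for instance for white noise. In general the sinusoid has the factor $c(\alpha^0)$, as it does in the sinusoidal model \cite{Hannan}. For $X(t)=e(t)+0.5e(t-1)$, for example, $c=1.25$ while $c(\alpha)=1.25+\cos\alpha$.

\subsection{Sequential Least Squares Estimators}
The sequential method of \cite{GKM} first fits a sinusoid alone by least squares, which gives $\tilde\bt_1=(\tilde A,\tilde B,\tilde\alpha)\in\Theta_1$. It then fits a chirp to the residuals, which gives $\tilde\bt_2=(\tilde C,\tilde D,\tilde\beta)\in\Theta_1$. Split $\bt^0=(\bt_1^0,\bt_2^0)$ accordingly.

\begin{theorem}\label{t3}
If Assumptions \ref{a1} and \ref{a2} hold, then $(\tilde\bt_1,\tilde\bt_2)\xrightarrow{a.s.}\bt^0$. Moreover, for fixed amplitudes and Lebesgue almost every $(\alpha^0,\beta^0)$:
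\begin{enumerate}
\item[(a)] $\mathbf D_2^{-1}(\tilde\bt_2-\bt_2^0)\xrightarrow{d}\mathcal N_3(0,\sigma^2c\,\bS_2^{-1})$;
\item[(b)] $\mathbf D_1^{-1}(\tilde\bt_1-\bt_1^0)$ does not converge to any centred normal distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix \ref{bias}.
\end{proof}

Thus the claim in \cite[Theorem 4]{GKM} that the two methods share a limit law fails, even for white noise. Theorem \ref{t7} gives the term that separates them.

\section{Multiple Component Chirp-like Model}\label{multi}
We return to \eqref{model}, allowing $p$ or $q$ to be zero, and number the $r=p+q$ components consecutively. Put $d_j=1$ and $\omega_j=\alpha_j$ for $j\le p$. Put $d_j=2$ and $(A_j,B_j,\omega_j)=(C_k,D_k,\beta_k)$ for $j=p+k$. With $\bt_j=(A_j,B_j,\omega_j)$ and $\vt=(\bt_1,\dots,\bt_r)$, the signal is
\[
s_{\vt}(t)=\sum_{j=1}^r\{A_j\cos(\omega_jt^{d_j})+B_j\sin(\omega_jt^{d_j})\}.
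\]
Let $s^0=s_1^0+\dots+s_r^0$ be the signal at the true value $\vt^0$. Its $j$th component has phase $P_j(t)=\omega_j^0t^{d_j}$ and amplitude $\rho_j=|(A_j^0,B_j^0)|$.

The parameter space $\mathcal V$ is the compact set of those $\vt\in\Theta_1^r$ in which the sinusoids, and likewise the chirps, are listed by non-increasing amplitude. This ordering only fixes the labels. The next assumption combines Assumptions 3 and 4 of \cite{GKM}, and makes $\vt^0$ an interior point of $\mathcal V$.

\begin{assumption}\label{a3}
Each $\bt_j^0$ lies in the interior of $\Theta_1$. No two $\alpha_j^0$ coincide, no two $\beta_k^0$ coincide, $\rho_1>\dots>\rho_p>0$ and $\rho_{p+1}>\dots>\rho_r>0$.
\end{assumption}

We call $\vt^0$ \textit{identifiable} if no other $\vt\in\mathcal V$ has $s_{\vt}(t)=s^0(t)$ for all integers $t\ge1$. We shall see that the following condition is sufficient for this.

\begin{assumption}\label{a4}
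None of the numbers $\beta_k^0$ and $\beta_k^0\pm\beta_l^0$ $(k\ne l)$ belongs to $\pi\mathbb Q$.
\end{assumption}

\subsection{Least Squares Estimators}
Let $\hat\vt$ be a measurable minimiser of $\|y-s_{\vt}\|_n$ over $\mathcal V$, and let $\mathfrak D=\diag(\mathbf D_{d_1},\dots,\mathbf D_{d_r})$.

\begin{theorem}\label{t4}
Let Assumptions \ref{a1} and \ref{a3} hold and let $\vt^0$ be identifiable, as it is under Assumption \ref{a4}. Then $\hat\vt\xrightarrow{a.s.}\vt^0$, and $n^{d_j}(\hat\omega_j-\omega_j^0)\xrightarrow{a.s.}0$ for every $j$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{lse}.
\end{proof}

To describe the limit law, put
\[
z_j(t)=\begin{pmatrix}\cos P_j(t)\\ \sin P_j(t)\end{pmatrix},\qquad
H_j(x)=\begin{pmatrix}1&0\\0&1\\B_j^0x^{d_j}&-A_j^0x^{d_j}\end{pmatrix},\qquad
\bS_j=\frac12\int_0^1H_j(x)H_j(x)^T\,dx.
\]
For $d_j=1$ and $d_j=2$, the matrix $\bS_j$ has the two forms displayed in Theorem \ref{t2}. Let $z=(z_1,\dots,z_r)$ and $H=\diag(H_1,\dots,H_r)$, and define
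\[
R(h)=\lim_{n\to\infty}\frac1n\sum_{t=1}^nz(t+h)z(t)^T,\qquad
G(h)=\int_0^1H(x)R(h)H(x)^T\,dx.
\]
The limit exists by Lemma \ref{weyl}(a). Finally, set $\bS=G(0)$ and $\bG=\sum_h\gamma(h)G(h)$.

\begin{theorem}\label{t5}
Under the hypotheses of Theorem \ref{t4}, $\bS$ is positive definite and
\[
\mathfrak D^{-1}(\hat\vt-\vt^0)\xrightarrow{d}\mathcal N_{3r}(0,\bS^{-1}\bG\bS^{-1}).
\]
Under Assumption \ref{a4}, $\bS=\diag(\bS_1,\dots,\bS_r)$ and the covariance equals $\sigma^2\diag(c_1\bS_1^{-1},\dots,c_r\bS_r^{-1})$, where $c_j=c(\alpha_j^0)$ for $j\le p$ and $c_j=c$ for $j>p$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{lse}.
\end{proof}

\subsection{Sequential Least Squares Estimators}
Start with $y_0=y$. For $j=1,\dots,r$, fit one component $A\cos(\omega t^{d_j})+B\sin(\omega t^{d_j})$ to $y_{j-1}$ by least squares over $\Theta_1$. Call the estimate $\tilde\bt_j$ and the fitted component $\tilde s_j$, and put $y_j=y_{j-1}-\tilde s_j$. Write $\tilde\vt=(\tilde\bt_1,\dots,\tilde\bt_r)$. We take $p$ and $q$ as known; the fitting of surplus components \cite[Theorem 9]{GKM} is not treated here.

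\begin{theorem}\label{t6}
If Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, then $\tilde\vt\xrightarrow{a.s.}\vt^0$, and $n^{d_j}(\tilde\omega_j-\omega_j^0)\xrightarrow{a.s.}0$ for every $j$.
\end{theorem}

\begin{theorem}\label{t7}
Under the same assumptions, for Lebesgue almost every $(\omega_1^0,\dots,\omega_r^0)$,
\[
\mathfrak D^{-1}(\tilde\vt-\hat\vt)=\bS^{-1}b_n+o_p(1),
\]
where $b_n$ is the deterministic vector with blocks
\[
b_{nj}=\frac1{\sqrt n}\sum_{t=1}^nH_j(t/n)z_j(t)\sum_{l>j}s_l^0(t),\qquad j=1,\dots,r.
\]
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix \ref{seq}.
\end{proof}

\section{Conclusion}\label{concl}
Two chirp-like signals that are close in mean square are close at every observed time. This fact turns identifiability into strong consistency, with the rates needed for linearisation, and it does so for any number of components. The LSEs are consequently asymptotically normal. The sequential estimators are strongly consistent as well, but for almost all frequencies they have the limit law of the LSEs only after the shift in Theorem \ref{t7} is taken into account.

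\begin{appendices}
\section{Some Preliminary Results}\label{prelim}

\begin{lemma}\label{sup}
For every $K$ there is a constant $\kappa_K$ such that \eqref{key} holds for all $n\ge1$ and all sequences
\[
f(t)=\sum_{k=1}^Kw_ke^{i(\phi_kt+\psi_kt^2)},\qquad w_k\in\mathbb C,\quad\phi_k,\psi_k\in\mathbb R.
\]
\end{lemma}
\begin{proof}
Consider the polynomials $F_l=\sum_{k=1}^Kw_kx_k^lv_k^{l^2}$, $l\ge0$, in the $3K$ variables $w_k,x_k,v_k$. By Hilbert's basis theorem, every increasing chain of ideals in $\mathbb C[w,x,v]$ stabilises. Hence $F_L=\sum_{l<L}U_lF_l$ for some $L\ge1$ and some polynomials $U_l$. Let $\kappa$ bound all $|U_l|$ on the closed unit polydisc. Substituting $x_k=e^{i\phi_k}$ and $v_k=e^{i\psi_k}$ gives $|f(L)|\le\kappa\sum_{l=0}^{L-1}|f(l)|$ when all $|w_k|\le1$, and so, by scaling, for all $w_k$.

For integers $t$ and $h$, the sequence $l\mapsto f(t+(L-l)h)$ has the same form as $f$. Therefore
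\[
|f(t)|\le\kappa\sum_{l=1}^L|f(t+lh)|.
\]
Fix $t\in[1,n]$ and average over the integers $h$ with $1\le t+Lh\le n$. There are at least $\max(1,\lfloor n/L\rfloor)\ge n/(2L)$ of them, and for each $l$ the points $t+lh$ are distinct and lie in $[1,n]$. Thus $|f(t)|\le2\kappa L^2n^{-1}\sum_{m=1}^n|f(m)|\le2\kappa L^2\|f\|_n$.
\end{proof}

The other two lemmas are known, and are proved here for completeness. For the first, compare \cite{KN,LKM}. The second is classical, and we use van der Corput's argument; compare Perera \cite{Perera}.

Note first that, for real weights $|w(t)|\le1$,
\begin{equation}\label{coef}
\sum_{t=1}^nw(t)X(t)=\sum_k\xi_ke(k),\qquad\text{with}\quad
\sup_k|\xi_k|\le\|a\|_1,\quad\sum_k\xi_k^2\le n\|a\|_1^2.
\end{equation}
Indeed, $\xi_k=\sum_{t=1}^nw(t)a(t-k)$ and $\sum_k|\xi_k|\le n\|a\|_1$. In particular, $\ip Xw=O_p(n^{-1/2})$ for uniformly bounded deterministic weights, which may depend on $n$.

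\begin{lemma}\label{noise}
Under Assumption \ref{a1}, $\sup_{\phi,\psi}\big|n^{-1}\sum_{t=1}^nX(t)e^{i(\phi t+\psi t^2)}\big|\xrightarrow{a.s.}0$.
\end{lemma}
\begin{proof}
Suppose first that $|e(k)|\le T$. Hoeffding's inequality states that $P(|\sum\xi_ke(k)|>x)\le2\exp\{-x^2/(2T^2\sum\xi_k^2)\}$. By \eqref{coef}, the probability that the average exceeds $\varepsilon$ in modulus is therefore exponentially small in $n$, uniformly in $(\phi,\psi)$. By the Borel--Cantelli lemma, its maximum over a grid of mesh $n^{-3}$ in $[0,2\pi]^2$, which has $O(n^6)$ points, tends to zero a.s. As $X$ is bounded, moving to the nearest grid point changes the average by $O(1/n)$.

In general, put $e'=e1_{\{|e|\le T\}}-E(e1_{\{|e|\le T\}})$ and $e''=e-e'$, and split $X=X'+X''$ accordingly. The first case applies to $X'$. The contribution of $X''$ is at most $n^{-1}\sum_{t=1}^n|X''(t)|$, which by the ergodic theorem tends a.s.\ to $E|X''(0)|\le\|a\|_1E|e''(0)|$. Let $T\to\infty$ through the integers.
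\end{proof}

\begin{lemma}\label{weyl}
\begin{enumerate}
\item[(a)] For all real $\phi,\psi$ there is a number $\mu$ such that $n^{-1}\sum_{t=1}^n(t/n)^ke^{i(\phi t+\psi t^2)}\to\mu/(k+1)$ for $k=0,1,2,\dots$.
\item[(b)] Let $(\phi_n,\psi_n)\to(\phi,\psi)$. If $\psi\notin\pi\mathbb Q$, or if all $\psi_n=0$ and $\phi\notin2\pi\mathbb Z$, then $n^{-1}\sum_{t=1}^ne^{i(\phi_nt+\psi_nt^2)}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(b) The second case is a geometric series. In the first, let $f_n(t)$ be the summand. For fixed $h\ne h'$, the sequence $f_n(t+h)\overline{f_n(t+h')}$ is geometric, with ratio tending to $e^{2i\psi(h-h')}\ne1$, so its average tends to zero. Hence $\|N^{-1}\sum_{h=1}^Nf_n(\cdot+h)\|_n^2\to1/N$ for fixed $N$. This smoothing changes the average of $f_n$ by $O(N/n)$. The modulus of that average thus has upper limit at most $N^{-1/2}$, for every $N$.

(a) By partial summation it suffices to take $k=0$. If $\psi\notin\pi\mathbb Q$, use (b). Otherwise $e^{i\psi t^2}$ is periodic, and the sum splits into finitely many geometric series.
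\end{proof}

\section{Multiple Component Chirp-like Model}
\subsection{Proofs for the LSEs}\label{lse}
For a window $[1,n]$ we use the coordinates $u=u_n(\vt)$ with blocks
\[
u_j=\big(A_j-A_j^0,\ B_j-B_j^0,\ n^{d_j}(\omega_j-\omega_j^0)\big),
\]
so that $\sqrt n\,u=\mathfrak D^{-1}(\vt-\vt^0)$. The $j$th phase is $P_j(t)+u_{j3}(t/n)^{d_j}$. Hence the $u$-derivatives of $s_{\vt}(t)$ up to order three are bounded, uniformly in $n$, $1\le t\le n$ and $\vt\in\Theta_1^r$. With the same uniformity,
\begin{equation}\label{taylor}
s_{\vt}-s^0=g^Tu+O(|u|^2),\qquad\nabla_us_{\vt}=g+Ju+O(|u|^2).
\end{equation}
Here $g(t)=H(t/n)z(t)$, and $J(t)$ is a bounded deterministic matrix; both depend on $n$. Lemma \ref{weyl}(a) gives, for every fixed $h$,
\begin{equation}\label{gram}
\frac1n\sum_{t:\,1\le t,\,t+h\le n}g(t+h)g(t)^T\longrightarrow G(h).
\end{equation}

\begin{lemma}\label{stable}
Let Assumption \ref{a3} hold and let $\vt^0$ be identifiable. Then $\bS$ is positive definite. If $\vt_n\in\mathcal V$ and $\|s_{\vt_n}-s^0\|_n\to0$, then $u_n(\vt_n)\to0$.
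\end{lemma}
\begin{proof}
If $v^TR(0)v=0$, then $\|v^Tz\|_n\to0$, so $v^Tz(t)=0$ for all $t\ge1$ by Lemma \ref{sup}. Adding a small multiple of $v$ to the amplitudes then leaves the signal unchanged, so $v=0$. Thus $R(0)$ is positive definite. So is $\bS$, because every $\rho_j>0$ and hence $H(x)^Tu$ vanishes for all $x$ only if $u=0$. By \eqref{taylor} and \eqref{gram} there are therefore $m_0$ and $\lambda,\eta>0$ such that
\begin{equation}\label{local}
\|s_{\vt}-s^0\|_m\ge\lambda|u_m(\vt)|\qquad\text{whenever }m\ge m_0\text{ and }|u_m(\vt)|\le\eta.
\end{equation}

By Lemma \ref{sup}, $\varepsilon_n=\max_{1\le t\le n}|s_{\vt_n}(t)-s^0(t)|\to0$. Every limit point of $(\vt_n)$ thus has the signal $s^0$, and $\vt_n\to\vt^0$ by compactness and identifiability.

Take $n\ge m_0$ so large that $|u_{m_0}(\vt_n)|\le\eta$ and $\varepsilon_n\le\lambda\eta/4$. If $m_0\le m\le n$ and $|u_m(\vt_n)|\le\eta$, then \eqref{local} improves this to $|u_m(\vt_n)|\le\varepsilon_n/\lambda$. Consequently $|u_{m+1}(\vt_n)|\le4|u_m(\vt_n)|\le\eta$. Induction on $m$ gives $|u_n(\vt_n)|\le\varepsilon_n/\lambda\to0$.
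\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Put $f=s_{\hat\vt}-s^0$. The inequality $\|y-s_{\hat\vt}\|_n\le\|y-s^0\|_n$ says that
\[
\|f\|_n^2\le2\ip Xf.
\]
The amplitudes are bounded, so the right side tends to zero a.s.\ by Lemma \ref{noise}. Lemma \ref{stable} gives $u_n(\hat\vt)\to0$ a.s., as required.

It remains to check that Assumption \ref{a4} implies identifiability. Suppose that $s_{\vt}(t)=s^0(t)$ for $t\ge1$. Expand the difference in complex exponentials, and group the terms by the class modulo $\pi\mathbb Q$ of the coefficient of $t^2$. By Lemma \ref{weyl}(b) the groups are asymptotically orthogonal. So each has norm tending to zero, and vanishes for $t\ge1$ by Lemma \ref{sup}.

The $2q$ numbers $\pm\beta_k^0$ lie in distinct non-zero classes and carry non-zero coefficients. Each of these classes must contain one, and hence exactly one, of the $2q$ numbers $\pm\beta_l$. This gives identities $we^{i\psi t^2}=w^0e^{i\beta_k^0t^2}$ with $|\psi|\le\pi$ and $w^0\ne0$. Comparing $t=1,2,3$ shows that $3(\psi-\beta_k^0)$ and $5(\psi-\beta_k^0)$ lie in $2\pi\mathbb Z$, whence $\psi=\beta_k^0$ and $w=w^0$. So the chirps agree up to order. The sinusoids then do too, since geometric sequences with distinct ratios are linearly independent. The amplitudes fix the order.
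\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $u=u_n(\hat\vt)$. Almost surely $u\to0$, so $\hat\vt$ is eventually interior and $\ip{y-s_{\hat\vt}}{\nabla_us_{\hat\vt}}=0$. Inserting \eqref{taylor}, we get
\begin{equation}\label{normal}
\big(\ip g{g^T}-\ip XJ\big)u=\ip Xg+O\big((1+\|X\|_n)|u|^2\big).
\end{equation}
Here $\ip g{g^T}\to\bS$ and $\|X\|_n=O_p(1)$, while $\ip XJ$ and $\ip Xg$ are $O_p(n^{-1/2})$ by \eqref{coef}. Thus $\bS u=\ip Xg+o_p(1)|u|$. It follows that $u=O_p(n^{-1/2})$ and
\begin{equation}\label{linear}
\mathfrak D^{-1}(\hat\vt-\vt^0)=\bS^{-1}\sqrt n\,\ip Xg+o_p(1).
\end{equation}
The covariance matrix of $\sqrt n\ip Xg$ is the sum over $h$ of $\gamma(h)$ times the left side of \eqref{gram}. It tends to $\bG$ by dominated convergence. By \eqref{coef}, every fixed linear form in $\sqrt n\ip Xg$ is a weighted sum of the i.i.d.\ variables $e(k)$, whose weights are uniformly $O(n^{-1/2})$ and have bounded sum of squares. Lindeberg's condition therefore holds, and $\sqrt n\ip Xg\xrightarrow{d}\mathcal N(0,\bG)$. This proves the first assertion.

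Now let Assumption \ref{a4} hold. By Lemma \ref{weyl}(b), $e^{i(P_j(t+h)\pm P_l(t))}$ has mean value zero unless its phase is constant in $t$. That happens only with the minus sign and $j=l$, and for a chirp only if also $h=0$. So $R(h)$ is block diagonal. Its $j$th block is half the matrix of rotation by $\alpha_j^0h$ for $j\le p$, and $\frac121_{\{h=0\}}I_2$ for $j>p$. Since $\gamma$ is even, $\sum_h\gamma(h)R(h)$ has blocks $\frac12\sigma^2c_jI_2$. Hence $\bS$ has blocks $\bS_j$ and $\bG$ has blocks $\sigma^2c_j\bS_j$.
\end{proof}

\subsection{Proofs for the sequential LSEs}\label{seq}

\begin{proof}[Proof of Theorem \ref{t6}]
Each true component, regarded as a model on its own, is identifiable by Theorem \ref{t4}. By Lemma \ref{stable}, it suffices to show that $\|\tilde s_j-s_j^0\|_n\to0$ on the event of Lemma \ref{noise}. Suppose this holds for the indices below $j$. Then $y_{j-1}$ differs from $X+\sum_{l\ge j}s_l^0$ by $o(1)$ in norm.

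Take any subsequence along which $\tilde\omega_j$ converges, say to $\omega$. By Lemma \ref{weyl}(b), $\ip{\tilde s_j}{s_l^0}\to0$ for all $l\ge j$ with at most one exception $l=k$, and $d_k=d_j$. Indeed, if $j\le p$ an exception requires $k\le p$ and $\omega=\omega_k^0$. If $j>p$ it requires $\omega\pm\omega_k^0\in\pi\mathbb Q$ for one of the signs, which Assumption \ref{a4} permits for only one $k$. If there is no exception, put $k=j$. Since also $\ip{s_j^0}{s_l^0}\to\frac12\rho_j^21_{\{j=l\}}$, expanding the squares gives
\[
0\ge\|y_{j-1}-\tilde s_j\|_n^2-\|y_{j-1}-s_j^0\|_n^2
=\|\tilde s_j-s_k^0\|_n^2+\tfrac12(\rho_j^2-\rho_k^2)+o(1).
\]
Assumption \ref{a3} forces $k=j$ and $\|\tilde s_j-s_j^0\|_n\to0$. By compactness of $[0,\pi]$, this holds along the whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t7}]
Let $\delta_n$ be the maximum of $n^{-1/2}$ and the moduli of the finitely many averages
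\[
\tau_n=\frac1n\sum_{t=1}^n(t/n)^ke^{i(P_j(t)\pm P_l(t))},\qquad0\le k\le4,
\]
where the phases $P_j-P_j$ are omitted. By Parseval's identity, the mean of $|\tau_n|^2$ over $(\omega_1^0,\dots,\omega_r^0)\in[0,2\pi]^r$ is at most $1/n$. So, almost everywhere, $\sum_mm^{3/2}|\tau_{m^3}|^2<\infty$ and $\tau_{m^3}=o(m^{-3/4})$. As $\tau_{n+1}-\tau_n=O(1/n)$, the average changes by $O(1/m)$ between $m^3$ and $(m+1)^3$. Hence $\delta_n=o(n^{-1/4})$ almost everywhere. Fix such frequencies.

Let $u=u_n(\tilde\vt)$, and let $u_j,g_j,J_j$ denote the $j$th blocks. We show by induction on $j$ that
\begin{equation}\label{step}
u_j=O_p(\delta_n),\qquad\bS_ju_j=\ip X{g_j}+n^{-1/2}b_{nj}+O_p(\delta_n^2).
\end{equation}
The derivation of \eqref{normal} was deterministic. It applies to step $j$, with $X$ replaced by
\[
X_j=y_{j-1}-s_j^0=X+\sum_{l>j}s_l^0-\sum_{l<j}g_l^Tu_l+O_p(\delta_n^2),
\]
where the remainder is uniform in $t\le n$. By the definition of $\delta_n$, we have $\ip{g_j}{g_j^T}=\bS_j+O(\delta_n)$. For $l\ne j$, the inner products of $s_l^0$ or an entry of $g_l$ with an entry of $g_j$ or $J_j$ are $O(\delta_n)$. Therefore $\ip{X_j}{J_j}=O_p(\delta_n)$ and
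\[
\ip{X_j}{g_j}=\ip X{g_j}+n^{-1/2}b_{nj}+O_p(\delta_n^2)=O_p(\delta_n).
\]
Since $u_j\to0$ a.s.\ by Theorem \ref{t6}, equation \eqref{normal} yields the first part of \eqref{step}, and then the second. Multiply by $\sqrt n$ and compare with \eqref{linear}.
\end{proof}

\section{One Component Chirp-like Model}\label{bias}

\begin{proof}[Proof of Theorem \ref{t3}]
Consistency is contained in Theorem \ref{t6}. Part (a) follows from Theorems \ref{t2} and \ref{t7}, since $b_{n2}=0$. The same theorems show that $\mathbf D_1^{-1}(\tilde\bt_1-\bt_1^0)-\bS_1^{-1}b_{n1}$ has a centred normal limit. As $b_{n1}$ is deterministic, (b) follows if $b_{n1}\not\to0$. The first two entries of $b_{n1}$ are the real and imaginary parts of $T_n(\alpha^0,\beta^0)$, where
\[
T_n(\alpha,\beta)=\frac1{\sqrt n}\sum_{t=1}^n\{C^0\cos(\beta t^2)+D^0\sin(\beta t^2)\}e^{i\alpha t}.
\]
We show that, contrary to \cite[Lemma 5]{GKM}, $T_n\to0$ only on a null set.

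On $[0,2\pi]^2$, $T_n$ is a trigonometric polynomial with the $2n$ frequencies $(t,\pm t^2)$ and coefficients of modulus $\rho_2/(2\sqrt n)$. A non-zero vector $(h,k)$ is a difference of two such frequencies in at most eight ways. Indeed, for each choice of signs, substituting $t=t'+h$ leaves a non-trivial equation of degree at most two in $t'$. So $|T_n|^2$ has constant term $\rho_2^2/2$ and $O(n^2)$ other coefficients, each $O(1/n)$. It is therefore bounded in $L^2$ and converges weakly to $\rho_2^2/2$.

If $T_n\to0$ on a set of positive measure, then by Egorov's theorem it does so uniformly on some set $E$ of positive measure. This contradicts $\int_E|T_n|^2\to|E|\rho_2^2/2>0$.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}
\bibitem{CKPS} Chen, X., Kane, D. M., Price, E. and Song, Z., 2016. ``Fourier-sparse interpolation without a frequency gap.'' arXiv:1609.01361.
\bibitem{Erdelyi} Erd\'elyi, T., 2016. ``Inequalities for exponential sums.'' arXiv:1602.02315.
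\bibitem{FY} Fran\c{c}oise, J.-P. and Yomdin, Y., 1997. ``Bernstein inequalities and applications to analytic geometry and differential equations.'' Journal of Functional Analysis, 146, pp. 185--205.
\bibitem{GR} Grenander, U. and Rosenblatt, M., 1957. Statistical Analysis of Stationary Time Series. Wiley.
\bibitem{GKM} Grover, R., Kundu, D. and Mitra, A., 2018. ``Chirp-like model and its parameters estimation.'' arXiv:1805.06178.
\bibitem{GKM2} Grover, R., Kundu, D. and Mitra, A., 2021. ``Asymptotic properties of least squares estimators and sequential least squares estimators of a chirp-like signal model parameters.'' Circuits, Systems, and Signal Processing, 40(11), pp. 5421--5465.
\bibitem{Hannan} Hannan, E. J., 1973. ``The estimation of frequency.'' Journal of Applied Probability, 10, pp. 510--519.
\bibitem{KN} Kundu, D. and Nandi, S., 2008. ``Parameter estimation of chirp signals in presence of stationary noise.'' Statistica Sinica, 18, pp. 187--201.
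\bibitem{LKM} Lahiri, A., Kundu, D. and Mitra, A., 2015. ``Estimating the parameters of multiple chirp signals.'' Journal of Multivariate Analysis, 139, pp. 189--206.
\bibitem{Mittal} Mittal, A., Grover, R., Kundu, D. and Mitra, A., 2022. ``Estimation methods for elementary chirp model parameters.'' arXiv:2210.05162.
\bibitem{NK} Nandi, S. and Kundu, D., 2004. ``Asymptotic properties of the least squares estimators of the parameters of the chirp signals.'' Annals of the Institute of Statistical Mathematics, 56(3), pp. 529--544.
\bibitem{Perera} Perera, K., 2001. ``An application of van der Corput's inequality.'' Journal of Inequalities in Pure and Applied Mathematics, 2(1), Article 8.
\bibitem{Walker} Walker, A. M., 1971. ``On the estimation of a harmonic component in a time series with stationary independent residuals.'' Biometrika, 58, pp. 21--36.
\bibitem{Wu} Wu, C.-F., 1981. ``Asymptotic theory of nonlinear least squares estimation.'' Annals of Statistics, 9(3), pp. 501--513.
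\end{thebibliography}
\end{document}
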